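# A Short Proof for the Isolated Eigenvalues of the Conjugate Kernel and Neural Tangent Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Han and Yang (2025) located the isolated eigenvalues of the conjugate kernel and neural tangent kernel of a deep random network with Gaussian mixture inputs, and described the associated eigenspaces. We give a short proof of both results that stays on the real line. The difficulty is that the low-rank part of each kernel depends on the data. We handle this dependence with one sign flip and one use of Gaussian concentration. The eigenvalues are then the zeros of finitely many real functions of slope at least one, which gives their positions and their exact number. No martingale expansion or contour integral is needed, and the two cases of the original theorem are treated together. We also restore a missing factor 2, without which the printed statement is false.

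## 1. Introduction

A very wide neural network at initialization is described by two matrices, the Conjugate Kernel (CK) and the Neural Tangent Kernel (NTK, Jacot et al., 2018). Their bulk spectra and outliers have been studied by Fan & Wang (2020), Wang et al. (2024) and Cranston et al. (2026), among others. The outliers are of particular interest because their eigenvectors can reveal class structure in the inputs.

For Gaussian mixture data $X$, Gu et al. (2024) showed that each kernel is, after an affine rescaling, asymptotically a low-rank perturbation of $X^\top X$. Benaych-Georges & Couillet (2016) described the spectrum of $X^\top X$ itself. These two results do not locate the outliers, because the perturbation involves the vector $\psi$ of centered squared norms of the data, which depends on $X$.

Li et al. (2025) located them by following the scheme of Couillet & Benaych-Georges (2016). Write $G$ for the resolvent of $X^\top X$. They import an estimate for $\psi^\top G\psi$ from that paper. They bound $u^\top G\psi$ by leave-one-out expansions, a four-term martingale decomposition and a passage from complex to real arguments. Eigenvalues are then counted by the argument principle, and eigenspaces are obtained from residues of a non-symmetric matrix function. We know of no other proof of their theorem. The counting method is the standard one; see Benaych-Georges & Nadakuditi (2011) and, recently, Geng et al. (2026).

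In this paper, we keep the two background results, which define the quantities in the theorem, and replace the rest by three observations.

1. Changing the sign of one data vector fixes $\psi$ and negates the corresponding off-diagonal entries of $G$. Only the diagonal of $G$ therefore contributes to the means of $u^\top G\psi$ and $\psi^\top G\psi$.
2. After symmetrization and multiplication by $z$, the small matrix that detects an eigenvalue at $z$ has derivative at least the identity. Outliers can then be counted by sign changes.
3. Null vectors of the limiting small matrix give explicit approximate eigenvectors of the kernel.

Each ingredient has precedents. Benaych-Georges & Couillet (2016, Lemma 11) use symmetry to show that $\mathbb EG$ is diagonal; our point is that the argument tolerates the weights $\psi_i$. Lipschitz concentration for resolvents is standard (El Karoui, 2009). Following the monotone eigenvalues of a compressed resolvent is the Birman–Schwinger method, used for random outliers by Huang (2014). The form of the eigenvectors appears in Benaych-Georges & Nadakuditi (2011), and the step from residuals to projections is that of Davis & Kahan (1970). The preprint arXiv:2612.49118 also concerns data-dependent test vectors; we have not examined its arguments and use nothing from it.

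**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\succeq$ for the positive semidefinite order. Everything may depend on $n$, except the number of classes, the depth, the activations and the positive constants $c,C$. A term is $o_{a.s.}(1)$ if its norm tends to zero almost surely. "Eventually" means almost surely for all large $n$. The spectral parameter $z$ is always real.

## 2. Preliminaries

The matrix $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$ has independent columns, divided into $K$ classes. Class $a$ has $n_a$ members, each with law $\mathcal N(0,C_a/p)$. Put
$$c_0=p/n,\qquad c_a=n_a/n,\qquad C^\circ=\sum_{a=1}^Kc_aC_a,\qquad \tau_0=\sqrt{\operatorname{tr}C^\circ/p}.$$

Consider a fully connected network with activations $\sigma_1,\dots,\sigma_L$ and independent weight matrices whose entries are i.i.d., standardized and of finite fourth moment. As in Gu et al. (2024) and Li et al. (2025), its kernels start from $\mathbf K_{\mathrm{CK},0}=\mathbf K_{\mathrm{NTK},0}=X^\top X$ and obey
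$$[\mathbf K_{\mathrm{CK},\ell}]_{ij}=\mathbb E\,\sigma_\ell(g_i)\sigma_\ell(g_j),\qquad
[\mathbf K_{\mathrm{NTK},\ell}]_{ij}=[\mathbf K_{\mathrm{CK},\ell}]_{ij}+[\mathbf K_{\mathrm{NTK},\ell-1}]_{ij}\,\mathbb E\,\sigma_\ell'(g_i)\sigma_\ell'(g_j),$$
with expectations over $g\sim\mathcal N(0,\mathbf K_{\mathrm{CK},\ell-1})$.

**Assumption 2.1.** As $n\to\infty$, both $c_0$ and $\tau_0$ converge in $(0,\infty)$. For each class, $c_a$ converges in $(0,1)$, $\|C_a\|=O(1)$ and $\operatorname{tr}(C_a-C^\circ)=O(\sqrt p)$.

**Assumption 2.2.** Let $\xi\sim\mathcal N(0,1)$ and $\tau_\ell^2=\mathbb E\,\sigma_\ell(\tau_{\ell-1}\xi)^2$. Then $\mathbb E\,\sigma_\ell(\tau_{\ell-1}\xi)=0$ and $|\mathbb E\,\sigma_\ell^{(k)}(\xi)|\le C$ for $0\le k\le4$, with derivatives understood through Gaussian integration by parts.

Let $J\in\mathbb R^{n\times K}$ have the class indicators as its columns, and define
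$$\psi_i=\|x_i\|^2-\mathbb E\|x_i\|^2,\qquad V=[J/\sqrt p,\ \psi],\qquad t_a=\frac{\operatorname{tr}(C_a-C^\circ)}{\sqrt p},\qquad T_{ab}=\frac{\operatorname{tr}C_aC_b}{p}.$$

**Lemma 2.3** (Gu et al., 2024, Theorems 1 and 2). *Under Assumptions 2.1–2.2, let $\mathbf K$ be $\mathbf K_{\mathrm{CK},\ell}$ or $\mathbf K_{\mathrm{NTK},\ell}$. There are bounded deterministic scalars $\gamma_0,\dots,\gamma_3\ge0$ such that*
$$\mathbf K=\gamma_0I+\gamma_1X^\top X+V\begin{bmatrix}\gamma_2tt^\top+\gamma_3T&\gamma_2t\\ \gamma_2t^\top&\gamma_2\end{bmatrix}V^\top+o_{a.s.}(1).\tag{1}$$

Both papers write $\alpha_{\ell,i}$ for $\gamma_i$ in the CK case and $\beta_{\ell,i}$ in the NTK case. The recursions defining these scalars play no role in our proof.

Put $G(z)=(X^\top X-zI)^{-1}$.

**Lemma 2.4** (Benaych-Georges & Couillet, 2016, Theorem 1, Propositions 3 and 5, §3.3). *Under Assumption 2.1, there are unique probability measures $\nu_1,\dots,\nu_K$ on $[0,\infty)$ such that the functions $m_a(\zeta)=c_0^{-1}\int(\lambda-\zeta)^{-1}d\nu_a(\lambda)$ solve*
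$$\frac1{c_0m_a(\zeta)}=-\zeta+\frac1p\operatorname{tr}C_a\Big(I+\sum_bc_bm_b(\zeta)C_b\Big)^{-1},\qquad\zeta\in\mathbb C\setminus\mathbb R.$$
*The union $\mathcal S$ of their supports lies in $[0,C]$, and the following hold.*

*(a) The largest distance from an eigenvalue of $X^\top X$ to $\mathcal S\cup\{0\}$ tends to zero almost surely.*

*(b) Let $Q(z)$ be diagonal, with $Q_{ii}=c_0m_a(z)$ for $i$ in class $a$. If $z$ is deterministic with $\operatorname{dist}(z,\mathcal S\cup\{0\})\ge c$, and $u,v$ are deterministic and of bounded norm, then $u^\top(G(z)-Q(z))v\to0$ in probability.*

We call a deterministic point or closed interval *admissible* if it remains bounded and at distance at least some $c>0$ from $\mathcal S\cup\{0\}$.

## 3. Main results: isolated eigenvalues and eigenspaces of the CK and NTK

Assumptions 2.1–2.2 are in force, and $\mathbf K$ is either kernel. Like Li et al., we take $\gamma_1$ bounded away from zero. Put $\theta_i=\gamma_i/\gamma_1$. Then (1) says
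$$\bar{\mathbf K}:=\frac{\mathbf K-\gamma_0I}{\gamma_1}=M+o_{a.s.}(1),\qquad M:=X^\top X+VAV^\top,\tag{2}$$
where
$$A=\theta_2\begin{bmatrix}t\\1\end{bmatrix}\begin{bmatrix}t\\1\end{bmatrix}^\top+\theta_3\begin{bmatrix}T&0\\0&0\end{bmatrix}.$$
The matrix $A$ is bounded, and $A\succeq0$ because $T$ is a Gram matrix.

### 3.1. Isolated eigenvalues

For $z\notin\mathcal S$, set
$$\Gamma(z)=\operatorname{diag}\{c_am_a(z)\}_{a=1}^K,\qquad s(z)=\frac2p\sum_{a=1}^Kc_am_a(z)\operatorname{tr}C_a^2.$$
In class $a$ we have $\mathbb E\psi_i=0$ and $\mathbb E\psi_i^2=2p^{-2}\operatorname{tr}C_a^2$. Hence
$$D(z):=\operatorname{diag}\big(\Gamma(z),s(z)\big)=\mathbb E\,[V^\top Q(z)V].\tag{3}$$
Define
$$H=I_{K+1}+AD,\qquad h=1+\theta_2s,\qquad \underline H=hI_K+\theta_3hT\Gamma+\theta_2tt^\top\Gamma.$$
A real number $\rho\notin\mathcal S$ is a *root* if $k_\rho:=\dim\ker H(\rho)$ is positive.

**Theorem 3.1** (Isolated eigenvalues of the CK and NTK).

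*(i) If $\rho$ is a root with $\operatorname{dist}(\rho,\mathcal S)\ge c$, then $\mathbf K$ has $k_\rho$ eigenvalues $\lambda_j\ge\dots\ge\lambda_{j+k_\rho-1}$, eventually outside $\gamma_1\mathcal S+\gamma_0$, with*
$$\max_{0\le i<k_\rho}|\lambda_{j+i}-(\gamma_1\rho+\gamma_0)|\to0\quad a.s.$$

*(ii) Let $[z_-,z_+]$ be admissible, with endpoints at distance at least $c$ from every root. Eventually it contains exactly $\sum_{\rho\in[z_-,z_+]}k_\rho$ eigenvalues of $\bar{\mathbf K}$.*

*(iii) If $\rho\notin\mathcal S\cup\{0\}$ and $h(\rho)\ne0$, then $k_\rho=\dim\ker\underline H(\rho)$. This is also the order of vanishing of $\det\underline H$ at $\rho$.*

Parts (i) and (iii) give the first assertion of Theorems 3.1 and 3.2 of Li et al. Their second assertion concerns a root $\rho_+$ approaching a zero of $h$, and is part (i) applied to $\rho_+$. As in their Appendix A.3, that zero is understood to stay away from $\mathcal S$. Part (ii) shows that the multiplicities are exact and that there are no other admissible outliers.

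*Remark 3.2.* Our statement differs from the printed one in the following ways.

- The factor 2 in $s$ is missing there. Section 3.3 shows that it is necessary.
- Their Assumption 2.1 omits $\operatorname{tr}(C_a-C^\circ)=O(\sqrt p)$ and has an extra $1/p$ in $C^\circ$. We use the hypotheses of Gu et al., on which their proof also rests. Without the trace condition, (1) can fail (Section 3.3).
- In their NTK function $h_\ell^2$, the coefficient $\beta_{\ell,3}$ should be $\beta_{\ell,2}$.
- We read the multiplicity of a zero eigenvalue as the number of independent null vectors, as their Theorem 3.4 does.
- They use the limits of $c_0,c_a$ in place of the ratios. With Lemma 2.4 read that way, (3) acquires an $o(1)$ error and our proofs are unchanged.

### 3.2. Behavior of the eigenvectors

Let $\widehat\Pi_\rho$ be the spectral projection for the $k_\rho$ eigenvalues in Theorem 3.1(i). Call this group *isolated* if the other eigenvalues eventually stay at distance at least $c$ from it. By (ii), this holds whenever the other roots stay away from $\rho$. Isolation is also what the contour in equation (21) of Li et al. requires.

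Let the columns of $E$ be a basis of $\ker H(\rho)$, and put
$$P=E\,(E^\top D'(\rho)E)^{-1}E^\top.$$
The proof shows that the inverse exists. The matrix $P$ does not depend on the basis. Denote its upper left $K\times K$ block by $P_{11}$.

**Theorem 3.3** (Eigenspaces of the CK and NTK). *Let $\rho$ be as in Theorem 3.1(i), with an isolated group, and evaluate all functions at $\rho$. Then*
$$\widehat\Pi_\rho=GVPV^\top G+o_{a.s.}(1).\tag{4}$$
*For deterministic unit vectors $u,v$,*
$$u^\top\widehat\Pi_\rho v=\frac1p\,u^\top QJP_{11}J^\top Qv+o_{a.s.}(1).\tag{5}$$
*If $h(\rho)\ne0$, and the columns of $U_r,U_l$ are bases of the right and left null spaces of $\underline H(\rho)$, then*
$$P_{11}\Gamma=-hF,\qquad F:=U_r(U_l^\top\underline H'U_r)^{-1}U_l^\top.\tag{6}$$

Since $J^\top Q=\Gamma\operatorname{diag}\{c_0/c_a\}J^\top$, we may write $\Gamma^{-1}J^\top Q$ for $\operatorname{diag}\{c_0/c_a\}J^\top$. Then (5) and (6) give
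$$u^\top\widehat\Pi_\rho v=-\frac hp\,u^\top QJF\,\Gamma^{-1}J^\top Qv+o_{a.s.}(1),\qquad \frac1pJ^\top\widehat\Pi_\rho J=-h\Gamma F+o_{a.s.}(1).$$
These are Theorems 3.4 and 3.7 and Corollaries 3.5 and 3.8 of Li et al. A factor $1/p$ is missing from their two theorems, although it appears in their proof, and their Corollary 3.8 has one too many. Their expression for $F$ as a sum corresponds to bases in which $U_l^\top\underline H'U_r$ is diagonal.

### 3.3. An explicit example

Take $K=2$, $p=n$, $C_1=C_2=I$ and $\sigma_1(y)=y+2(y^2-1)$. Then
$$[\mathbf K_{\mathrm{CK},1}]_{ij}=x_i^\top x_j+8(x_i^\top x_j)^2+4(\|x_i\|^2-1)(\|x_j\|^2-1),\tag{7}$$
and $(\gamma_0,\gamma_1,\gamma_2,\gamma_3)=(8,1,4,8)$. Here $t=0$, $\mathcal S=[0,4]$, and $m_1=m_2=m$ satisfies $z=-1/m+1/(1+m)$.

We find $h=1+8m$ and $\det H=(1+8m)^2$. The only root is $\rho=64/7$, with $k_\rho=2$. Without the factor 2, the determinant would be $(1+8m)(1+4m)$. It would predict an eigenvalue of $\bar{\mathbf K}$ near $16/3$, which Theorem 3.1(ii) excludes. Cranston et al. (2026) find a similar double outlier at finite width.

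For $u=\mathbf 1_n/\sqrt n$, formula (5) gives $u^\top\widehat\Pi_\rho u\to m^2/m'=48/49$, although $h(\rho)=0$. So with the corrected $h$, the overlaps at a zero of $h$ need not vanish. Formula (5) should be used there in place of Remarks 3.6 and 3.9 of Li et al.

Finally, take instead $C_1=I/2$, $C_2=3I/2$ and $n_1=n_2$, which violates the trace condition. By (7), the diagonal entries of the error in (1) tend to $8(q^2-1)\ne0$, with $q\in\{1/2,3/2\}$.

## 4. Conclusion

The outliers of the CK and NTK follow from two features of the model: the perturbation is even in each data vector, and it is positive semidefinite. Evenness reduces the dependent bilinear forms to diagonal resolvent entries. Positivity reduces the eigenvalue count to the intermediate value theorem. Mixtures with nonzero means lack the first feature and would need a further argument.

## A. Appendix

Both theorems rest on one estimate, proved in Section A.3.

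**Lemma A.1.** *Let $z$ be admissible, and let each of $u,v$ be either $\psi$ or a deterministic vector of bounded norm. Then $\|V\|,\|G(z)\|\le C$ eventually, and*
$$u^\top G(z)v=\mathbb E\,[u^\top Q(z)v]+o_{a.s.}(1).$$
*In particular, $V^\top G(z)V=D(z)+o_{a.s.}(1)$.*

### A.1. Proof of Theorem 3.1

Put $B=A^{1/2}$ and consider the symmetric matrices
$$N(z)=z\,\big(I+BD(z)B\big),\qquad \widehat N(z)=z\,\big(I+BV^\top G(z)VB\big).$$
Let $f_j(z)$ and $\hat f_j(z)$, for $1\le j\le K+1$, be their eigenvalues in increasing order. On an admissible interval these functions are eventually defined and continuous, by Lemma 2.4(a). They have three properties.

**Zeros.** For matrices $Y,Z$ of compatible sizes, $Z$ maps $\ker(I+YZ)$ bijectively onto $\ker(I+ZY)$, with inverse $-Y$. Apply this to $H=I+B(BD)$ and to $G(z)(M-zI)=I+(GVB)(BV^\top)$. It gives
$$k_z=\#\{j:f_j(z)=0\},\qquad \dim\ker(M-zI)=\#\{j:\hat f_j(z)=0\}.\tag{8}$$

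**Slopes.** For $\lambda\ge0$,
$$\frac{d}{dz}\,\frac z{\lambda-z}=\frac\lambda{(\lambda-z)^2}\ge0.$$
Thus $(zD)'\succeq0$ and $(zG)'\succeq0$, so
$$N'\succeq I,\qquad\widehat N'\succeq I.\tag{9}$$
By the min–max principle, every $f\in\{f_j,\hat f_j\}$ satisfies $f(y)-f(z)\ge y-z$ for $y>z$. So $f$ has at most one zero in the interval. It has one within $|f(z)|$ of $z$ whenever that neighborhood of $z$ lies in the interval.

**Closeness.** At each admissible $z$, Lemma A.1 and Weyl's inequality give $\hat f_j(z)=f_j(z)+o_{a.s.}(1)$.

*Proof of (i).* We first check that $\rho$ is admissible. It is bounded, because $1\le\|AD(\rho)\|\le C/\operatorname{dist}(\rho,\mathcal S)$. To the left of $\mathcal S$ we have $I+BDB\succeq I$, so there are no roots there. Hence $\rho\ge c$.

Now work on a small admissible interval of fixed length centered at $\rho$. For $k_\rho$ indices $j$ we have $f_j(\rho)=0$. For these, $\hat f_j(\rho)=o_{a.s.}(1)$, so $\hat f_j$ has a zero at $\rho+o_{a.s.}(1)$. By (8), these zeros give $k_\rho$ eigenvalues of $M$, counted with multiplicity. Weyl's inequality and (2) transfer them to $\mathbf K$.

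*Proof of (ii).* Fix $\eta>0$ such that $[z_--2\eta,z_++2\eta]$ is admissible and every root is more than $2\eta$ from $z_\pm$. By the slope bound, $|f_j|>\eta$ on the two intervals $[z_\pm-\eta,z_\pm+\eta]$. Eventually $\hat f_j$ has the same sign as $f_j$ at their four endpoints, and hence throughout both intervals by monotonicity.

Thus $\hat f_j$ vanishes in $[z_-,z_+]$ exactly when $f_j$ does. By (8), $M$ has the stated number of eigenvalues there, and none within $\eta$ of $z_\pm$. Weyl's inequality and (2) give the same count for $\bar{\mathbf K}$.

*Proof of (iii).* In block form,
$$H=\begin{bmatrix}I+(\theta_2tt^\top+\theta_3T)\Gamma&(h-1)t\\ \theta_2t^\top\Gamma&h\end{bmatrix}.$$
The Schur complement of $h$ is $\underline H/h$. Therefore $\det H=h^{1-K}\det\underline H$, and
$$\ker H=\left\{\begin{bmatrix}r\\-\theta_2h^{-1}t^\top\Gamma r\end{bmatrix}:\ r\in\ker\underline H\right\}.\tag{10}$$
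Moreover $z^{K+1}\det H(z)=\prod_jf_j(z)$. Exactly $k_\rho$ factors vanish at $\rho$, and each has absolute value between $|z-\rho|$ and a constant multiple of $|z-\rho|$ nearby. The order of vanishing is therefore $k_\rho$. ∎

### A.2. Proof of Theorem 3.3

For small fixed $\eta>0$, the quotient $(G(\rho+\eta)-G(\rho))/\eta$ is eventually within $C\eta$ of $G(\rho)^2$. The same quotient for $D$ is within $C\eta$ of $D'(\rho)$. Apply Lemma A.1 at $\rho$ and $\rho+\eta$, and let $\eta\to0$ along a sequence. With all functions evaluated at $\rho$ from now on, we get
$$V^\top G^2V=D'+o_{a.s.}(1).\tag{11}$$

Let the columns of $R$ be an orthonormal basis of $\ker N(\rho)$. By the bijection used for (8), the columns of $E=BR$ form a basis of $\ker H$. By (9),
$$\rho\,E^\top D'E=R^\top N'R\succeq I,$$
so $E^\top D'E$ has a bounded inverse. Put $Y=GVE$. Lemma A.1 and (11) give
$$(M-\rho I)Y=V(I+AV^\top GV)E=o_{a.s.}(1),\qquad Y^\top Y=E^\top D'E+o_{a.s.}(1).$$
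Hence $Z=Y(Y^\top Y)^{-1/2}$ has $k_\rho$ orthonormal columns, and $(\bar{\mathbf K}-\rho I)Z=o_{a.s.}(1)$.

The projections $\widehat\Pi_\rho$ and $ZZ^\top$ have equal rank, and the group is isolated. Eventually, then,
$$\|\widehat\Pi_\rho-ZZ^\top\|_F^2=2\|(I-\widehat\Pi_\rho)Z\|_F^2\le C\|(\bar{\mathbf K}-\rho I)Z\|_F^2\to0.$$
Since $ZZ^\top=Y(Y^\top Y)^{-1}Y^\top$, this proves (4). Formula (5) follows because Lemma A.1 gives $u^\top GV=[\,p^{-1/2}u^\top QJ,\ 0\,]+o_{a.s.}(1)$.

It remains to check (6). Write $\underline H=h(I+\Xi\Gamma)$, where $\Xi=\theta_3T+\theta_2tt^\top/h$ is symmetric. From $\Xi\Gamma U_r=-U_r$ we see that the columns of $\Gamma U_r$ form a basis of the left null space. As $F$ does not depend on the bases, take $U_l=\Gamma U_r$, and now let $E$ be the lift of $U_r$ given by (10). Then
$$U_l^\top\underline H'U_r=h\,U_r^\top\Gamma(\Xi\Gamma'+\Xi'\Gamma)U_r
=-h\,U_r^\top\Big(\Gamma'+\frac{\theta_2^2s'}{h^2}\,\Gamma tt^\top\Gamma\Big)U_r=-h\,E^\top D'E.$$
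Thus $-hF=U_r(E^\top D'E)^{-1}U_r^\top\Gamma=P_{11}\Gamma$. ∎

### A.3. Proof of Lemma A.1

Regard $\psi$, $G=G(z)$ and $\phi=u^\top Gv$ as functions of $X$. For a large constant $C$, let
$$\Omega=\{X\in\mathbb R^{p\times n}:\ G\text{ exists and }\|X\|,\|G\|,\|\psi\|\le C\}.$$

**Step 1: $X\in\Omega$ eventually.** Lemma 2.4(a) bounds $\|X\|$ and $\|G\|$. The $\psi_i$ are independent. In class $a$, each has the law of $p^{-1}\sum_k\mu_k(\xi_k^2-1)$, where the $\mu_k$ are the eigenvalues of $C_a$ and the $\xi_k$ are independent standard Gaussians. Hence $\mathbb E\psi_i^8=O(p^{-4})$, and so
$$\mathbb E\|\psi\|^2=O(1),\qquad\mathbb E\big(\|\psi\|^2-\mathbb E\|\psi\|^2\big)^4=O(n^{-2}).$$
The Borel–Cantelli lemma now bounds $\|\psi\|$, and with it $\|V\|$.

**Step 2: concentration.** For $X_1,X_2\in\Omega$, put $\Delta=X_1^\top X_1-X_2^\top X_2$. Then
$$\|\Delta\|_F\le2C\|X_1-X_2\|_F,\qquad\psi(X_1)-\psi(X_2)=(\Delta_{ii})_{i},\qquad G(X_1)-G(X_2)=-G(X_1)\,\Delta\,G(X_2).$$
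So $\phi$ is bounded and Lipschitz on $\Omega$, uniformly in $n$. Extend it to a function $\tilde\phi$ on $\mathbb R^{p\times n}$ by Lemma A.2.

The matrix $X$ is the image of a standard Gaussian vector under a linear map of norm $O(p^{-1/2})$. Lemma A.3 therefore gives $\mathbb P(|\tilde\phi-\mathbb E\tilde\phi|>\varepsilon)\le2e^{-cp\varepsilon^2}$. By Borel–Cantelli, Step 1 and the boundedness of $\tilde\phi$,
$$\phi=\mathbb E[\phi\mathbf 1_\Omega]+o_{a.s.}(1).$$

**Step 3: the mean.** The map $x_i\mapsto-x_i$ preserves the law of $X$, the set $\Omega$ and the vectors $u,v$. It negates $G_{ij}$ for every $j\ne i$. Therefore
$$\mathbb E[\phi\mathbf 1_\Omega]=\sum_i\mathbb E[u_iv_iG_{ii}\mathbf 1_\Omega].$$
By Hölder's inequality,
$$\big|\mathbb E[\phi\mathbf 1_\Omega]-\mathbb E[u^\top Qv]\big|\le\max_i\|G_{ii}\mathbf 1_\Omega-Q_{ii}\|_{L^2}\ \sum_i\|u_i\|_{L^4}\|v_i\|_{L^4}.$$
The sum is $O(1)$ by Cauchy–Schwarz, since $\|\psi_i\|_{L^4}=O(p^{-1/2})$. The maximum is attained at a deterministic index, so it tends to zero by Lemma 2.4(b) and bounded convergence. ∎

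### A.4. Auxiliary lemmas

**Lemma A.2** (McShane, 1934). *A bounded real Lipschitz function on a subset of a metric space extends to the whole space with the same bound and Lipschitz constant.*

**Lemma A.3** (Boucheron et al., 2013, Theorem 5.6). *If $g$ is a standard Gaussian vector and $f$ is real and $\kappa$-Lipschitz, then $\mathbb P(|f(g)-\mathbb Ef(g)|>\varepsilon)\le2e^{-\varepsilon^2/(2\kappa^2)}$ for all $\varepsilon>0$.*
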